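\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Zs}{\widetilde Z}

\title{Concurrency Control with Finite-System Guarantees\\ for State-dependent Limited Processor Sharing Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A processor sharing server whose speed depends on its occupancy is fed from a buffer by a controller that neither sees job sizes nor preempts jobs. The concurrency limit $K$ of such a server can be chosen from a two-moment approximation $F(K)$ of the mean number of jobs, which Gupta and Zhang derived from a heavy-traffic limit. We ask what this formula says about a fixed finite server at a fixed load. We assume Poisson arrivals and a concave service rate curve, which is allowed to fall after its peak.

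We construct a dynamic policy that follows a simulated reversible queue, for which it needs samples from the job size distribution. If job sizes have a nonincreasing density, possibly with an atom at zero, and squared coefficient of variation $c_s^2$, its mean number of jobs is at most $C\log(2+c_s^2)F(K)$, where $C$ is an absolute constant. For arbitrary sizes of finite variance we lose a further factor $K+1/\delta$, where $\delta$ is the relative spare capacity at level $K$. Conversely, under degenerate hyperexponential sizes no policy beats $F(K^\circ)/C$, for an explicit level $K^\circ$ that does not depend on $c_s^2$. For $c_s^2\ge1$ this determines the worst-case optimal cost over the first class of distributions up to the logarithm, uniformly in the server and the load.

Static limits have no such guarantee. On a server with $k$ slots, the static limit that minimizes $F$ can cost $e^{k/5}$ times its predicted value. There is also a size distribution under which every static limit is exponentially worse than our policy.
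\end{abstract}

\section{Introduction}

Consider a database server that slows down as it takes on more transactions. With $n$ transactions in progress, its total speed might be
\begin{equation}\label{eq:example}
\mu(n)=2-\frac nk,\qquad n=1,\dots,k,
\end{equation}
divided equally among them. Work arrives at rate $1$. If only a few transactions are let in, the server is fast, but a few long ones can hold up everybody else. If nearly $k$ are let in, short transactions overtake long ones, but almost no spare capacity remains. This is a \emph{state-dependent limited processor sharing} (Sd-LPS) queue, and deciding when to let jobs in is the concurrency control problem.

Gupta and Zhang \cite{GZ} study this problem by embedding the given server in a sequence of ever larger servers whose rate curves flatten towards the arrival rate. The resulting diffusion limit suggests a formula $F(K)$ for the mean number of jobs under the static limit $K$. The formula uses the whole rate curve and two moments of the job size, and one selects $K$ by minimizing it. The purpose of the construction is to control the \emph{original} server. A limit theorem, however, gives no guarantee for that server, whose speed may be far from the arrival rate at most levels.

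\subsection*{Contributions}

We work with the original server and take no limit. Arrivals are Poisson and the rate curve is concave. The letter $C$ denotes absolute constants.

\begin{enumerate}
\item \emph{A dynamic policy attains the formula up to a logarithm.} We introduce the \emph{shadow policy}, which admits jobs when a simulated reversible queue does. It uses samples from the size distribution $G$. If $G$ is concave, meaning a nonincreasing density with a possible atom at zero, its cost is at most $C\log(2+c_s^2)F(K)$ at every stable level $K$. This class contains every distribution with decreasing failure rate. For arbitrary $G$ of finite variance we prove a weaker bound, with an extra factor $K+1/\delta$, where $\delta$ is the relative spare capacity at $K$ (Theorems~\ref{thm:bound} and~\ref{thm:minimax}).

\item \emph{In the worst case no policy does much better.} For every $c_s^2\ge1$,
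\begin{equation}\label{eq:minimax}
\frac{F(K^\circ)}{C}\ \le\ \sup_G\OPT(G)\ \le\ C\log(2+c_s^2)\,F(K^\circ).
\end{equation}
Here $\OPT(G)$ is the least cost of a nonpreemptive, size-blind policy, and $G$ ranges over the concave distributions with the given two moments. The level $K^\circ$ is read off the rate curve and the load, and does not depend on $c_s^2$ (Theorem~\ref{thm:minimax}).

\item \emph{Static limits can fail exponentially.} On the server \eqref{eq:example}, the static limit recommended by $F$ can cost $e^{k/5}$ times what $F$ predicts. For a suitable concave $G$, every static limit is exponentially worse than the shadow policy, even if it is chosen with full knowledge of $G$ (Theorem~\ref{thm:static}).
\end{enumerate}

Thus a formula designed for static limits can be far from their cost, and yet it describes the worst-case cost of optimal dynamic control.

\subsection*{Related work on control of LPS systems}

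Rege and Sengupta \cite{RS} analyze the Sd-LPS queue with exponential sizes. For a server of constant speed, two-moment approximations are due to Avi-Itzhak and Halfin \cite{AH} and Zhang and Zwart \cite{ZZ}, and the diffusion limit to Zhang, Dai and Zwart \cite{ZDZ}. Gupta and Harchol-Balter \cite{GH} treat state-dependent speeds by replacing $G$ with the degenerate hyperexponential distribution $H^*$ that has the same two moments, and obtain static and dynamic heuristics. Their work and \cite{GZ} are the closest to ours. Inequality \eqref{eq:minimax} gives a rigorous sense to this use of $H^*$. We know of no earlier approximation guarantee for concurrency control that is uniform over concave rate curves and loads.

\subsection*{Related work on universal bounds}

For the FCFS multiserver queue, Li and Goldberg \cite{LG} bound the mean queue length by a multiple of $1/(1-\rho)$, uniformly in the number of servers, assuming slightly more than two moments. Hong \cite{Hong} obtains far smaller constants when the mean residual life is bounded. Both use the comparison with a system whose servers are kept busy by artificial jobs \cite{GG}. These mean bounds do not retain the probability of saturation, which can be exponentially small and which determines the best concurrency level here. Our bound retains it and allows general rate curves, but it concerns a policy of our own design.

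Two moments do not determine the mean delay of a multiserver queue even approximately \cite{GHDZ}. This is why \eqref{eq:minimax} is a worst-case statement. The effect of a few very large jobs on the remaining capacity, which drives Theorem~\ref{thm:static}, is familiar from \cite{SV,NWZ}.

\subsection*{Related work on reversibility and emulation}

Shah, Walton and Zhong \cite{SWZ} schedule a switched network by emulating an insensitive one, and we borrow this idea. The insensitivity of processor sharing is classical \cite{Cohen,Kelly,Zachary}. Our analysis adapts the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ} and uses Kingman's quadratic argument \cite{Kingman}. We add two ingredients. The first is a choice of simulated arrival rates that confines the decomposition to the two highest levels. The second is a weighting of departures that makes it valid for nonexponential sizes.

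\subsection*{Outline}

Section~\ref{sec:model} gives the model. Section~\ref{sec:shadow} defines the shadow policy and bounds its cost. Section~\ref{sec:minimax} selects the level and states the converse. Section~\ref{sec:static} treats static limits, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Model and the Two-Moment Formula}\label{sec:model}

\subsection{Stochastic model and notation}

Jobs arrive in a Poisson process of rate $\lambda$ and join a FIFO buffer. Their sizes are i.i.d.\ copies of $v\ge0$, with distribution function $G$ and tail $\bar G=1-G$. We choose the unit of work so that $\E v=1$, and put
\[
s=\frac{\E v^2}{2}=\frac{1+c_s^2}{2}<\infty .
\]
The server holds at most $\bar K<\infty$ jobs. When it holds $n\ge1$ jobs, each is served at rate $\mu(n)/n>0$. We set $\mu(0)=0$ and assume throughout that $\mu(n)/n$ is nonincreasing. From Section~\ref{sec:minimax} on we assume the stronger property that $\mu$ is concave on $\{0,\dots,\bar K\}$. The two service rate curves written out in \cite{GZ} are concave.

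A \emph{policy} decides when the first job in the buffer enters the server. An admitted job stays until it is complete, and a job of size zero leaves on admission. A policy may randomize, may idle, and may use $G$ and the entire observed past. It learns about the size of a job only by serving it. Let $Z(t)$ and $Q(t)$ be the numbers of jobs in service and in the buffer, starting from an empty system. The cost of a policy is
\[
\cost=\limsup_{t\to\infty}\frac1t\int_0^t\E[Z(u)+Q(u)]\,du ,
\]
and $\OPT(G)$ is its infimum over policies. The \emph{static limit} $K$ admits a job whenever $Z<K$ and $Q>0$. The symbols $C$ and $c$ denote positive absolute constants whose values may change.

\subsection{The two-moment formula}

Write $b(n)=\mu(n)/\lambda$ and $d(n)=b(n)-1$. A level $K$ is \emph{stable} if $d(K)>0$, and we assume that one exists. For a stable $K$ put
\[
a=\frac{\lambda}{\mu(K)},\qquad \delta=1-a,\qquad d=d(K)=\frac\delta a .
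\]
Let $N$ have the law $\pi_n\propto\prod_{i=1}^n b(i\wedge K)^{-1}$, $n\ge0$. This is the stationary number of jobs under the static limit $K$ when sizes are exponential. Define
\[
x=\E[N\wedge K],\qquad H=K-x,\qquad p=\Pb(N\ge K)=\frac{\pi_K}{\delta},\qquad T=\E(N-K)^+=\frac pd .
\]
For Poisson arrivals, approximation (13) of \cite{GZ} reads
\begin{equation}\label{eq:F}
F(K)=x+sT .
\end{equation}

For $s\ge1$, the distribution $H^*$ is exponential with mean $s$ with probability $1/s$, and zero otherwise. Under $H^*$ the static limit $K$ costs exactly $F(K)$, as in \cite{GH}. Indeed, the number of jobs of positive size has law $\pi$, and each job in the buffer has positive size with probability $1/s$.

\section{The Shadow Policy}\label{sec:shadow}

We first describe the policy, then state its guarantee, and then explain the identity on which the proof rests. Concavity of $\mu$ is not needed in this section.

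\subsection{Definition}

The main parameters are a stable level $K$ and a rate $\lambda'\in(\lambda,\mu(K))$. There are also a \emph{filler} distribution $G_0$ of mean $1$ and a filler fraction $\omega\in[0,1)$, subject to
\[
\gamma:=(1-\omega)\lambda'-\lambda>0 .
\]
When $G$ is concave we take $\omega=0$, and fillers can be ignored. Let $a',x',p'$ be the quantities of Section~\ref{sec:model} computed with $\lambda'$ in place of $\lambda$. Set
\begin{equation}\label{eq:rates}
\lambda'_n=\lambda'\quad(n<K-1),\qquad \lambda'_{K-1}=\frac{\lambda'}{1-a'},\qquad\lambda'_K=0 .
\end{equation}

The controller simulates a \emph{shadow server} with the same rate curve, $K$ slots and no buffer. Let $\Zs(t)$ be its occupancy. Three streams of tokens are offered to it:
\begin{itemize}
\item one token for each real arrival, issued just after the job joins the buffer;
\item \emph{probes}, forming an independent Poisson process of rate $\gamma$;
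\item \emph{refills}, issued at rate $(1-\omega)(\lambda'_{K-1}-\lambda')$ while $\Zs=K-1$.
\end{itemize}
A token that finds $\Zs=K$ is discarded. Any other token moves the first job of the buffer into the real server and puts a copy of it on the shadow server. If the buffer is empty, the token instead puts a dummy job, with size drawn from $G$, on the shadow server alone. In addition, dummy jobs with sizes drawn from $G_0$ enter the shadow server at rate $\omega\lambda'_n$ while $\Zs=n$. Dummy jobs use no real capacity.

This is a size-blind policy. As long as every real job in service has its copy present, $Z\le\Zs$, so every original is served at least as fast as its copy. Hence no copy finishes before its original, and $Z\le\Zs$ at all times. When the original finishes, the controller learns its size and can complete the simulation of the copy.

The sizes of buffered jobs have had no effect on the past. So each accepted token brings an independent size with law $G$, whether it belongs to a real job or a dummy. Viewed alone, the shadow server is therefore a processor sharing queue with arrival rates \eqref{eq:rates} and i.i.d.\ sizes with law
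\[
G'=(1-\omega)G+\omega G_0 .
\]
We start it in its stationary state, filled with dummy jobs. By insensitivity \cite{Cohen,Kelly,Zachary}, $\Zs(t)$ has the law $\tilde\pi_n\propto\prod_{i=1}^n\lambda'_{i-1}/\mu(i)$. By \eqref{eq:rates} this is the law of $N\wedge K$ at arrival rate $\lambda'$. In particular $\E\Zs=x'$ and $\tilde\pi_K=p'$.

\subsection{The performance guarantee}

For a distribution $G$ of mean $1$ whose absolutely continuous part has density $g$, define
\[
J(G)=\int_0^\infty\frac{\bar G(y)^2}{g(y)}\,dy\qquad(0/0=0).
\]

\begin{theorem}[Finite-system bound]\label{thm:bound}
If $\mu(n)/n$ is nonincreasing and $J(G')<\infty$, the shadow policy satisfies
\[
\cost\ \le\ x'+\bigl(8+195\,a'J(G')\bigr)\frac{\lambda'p'}{\gamma}.
\]
\end{theorem}

The \emph{tuned} shadow policy at level $K$ uses
\begin{equation}\label{eq:tuning}
\lambda'=(1+\varepsilon)\lambda,\qquad \frac1\varepsilon=H+\frac2\delta ,
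\end{equation}
with fillers chosen from the table below. There $\omega_\varepsilon=\varepsilon/(2+2\varepsilon)$, and $\xi$ is uniform on $[0,2]$ and independent of $v$.
\begin{center}
\begin{tabular}{l|c|c|c}
Job size distribution & $\omega$ & $G_0$ & $s_*$\\ \hline
$G$ concave on $[0,\infty)$ & $0$ & none & $s$\\
$G$ concave on $[2,\infty)$ & $\omega_\varepsilon$ & law of $\xi$ & $s+1/\varepsilon$\\
any $G$ of finite variance & $\omega_\varepsilon$ & law of $\xi v$ & $s/\varepsilon$
\end{tabular}
\end{center}
The first row covers $H^*$, the hyperexponential and Lomax laws, and the Weibull and gamma laws with shape at most $1$. The second covers, for example, the lognormal, Pareto and Erlang laws.

\begin{corollary}\label{cor:tuned}
In each row of the table, the tuned shadow policy satisfies
\[
\cost\le C\bigl[x+s_*(1+\delta H)\,T\bigr].
\]
\end{corollary}

In the first row this is \eqref{eq:F} apart from the factor $1+\delta H$. That factor stays bounded under the scaling of \cite{GZ}, where $K$ and $1/\delta$ have the same order.

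\subsection{The two-martingale identity}

Let $P$ count all probes. Let $B$ count the discarded tokens minus the refills. We write $B(u,t]$ for an increment. The buffer grows when the token of an arrival is discarded. If it is not empty, it shrinks at a refill or an accepted probe. Thus
\begin{equation}\label{eq:reflect}
Q(t)=\sup_{0\le u\le t}\bigl(B(u,t]-P(u,t]\bigr).
\end{equation}
Since $\lambda'=a'\mu(K)$ and $\lambda'_{K-1}-\lambda'=a'\lambda'_{K-1}$, the instantaneous drift of $B$ is $(1-\omega)a'f(\Zs)$, where
\[
f(n)=\mu(K)\one\{n=K\}-\lambda'_{K-1}\one\{n=K-1\}.
\]
The purpose of \eqref{eq:rates} is to give $f$ mean zero while keeping it supported on two adjacent levels. Its integral can then be controlled with no estimate of the mixing time of the shadow server.

Say that a martingale $M$ with stationary increments has \emph{variance rate} $\beta$ if $\E M(0,t]^2=\beta t$. A \emph{backward martingale} is a process whose increments form a martingale in reversed time.

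\begin{lemma}\label{lem:two}
If $J(G')<\infty$, then for the stationary shadow server
\[
\int_u^t f(\Zs(w))\,dw=M^-(u,t]-M^+(u,t],
\]
where $M^+$ is a martingale and $M^-$ is a backward martingale. Both have stationary increments and variance rate $\mu(K)\,p'J(G')$.
\end{lemma}

\section{Choice of the Level and Worst-Case Optimality}\label{sec:minimax}

Let $\mu$ be concave, and let $\hat k$ maximize $\mu$. Define
\begin{equation}\label{eq:Kcirc}
K^\circ=\max\Bigl\{n\le\bar K:\ \mu(n)>\lambda,\quad \mu(n-1)-\mu(n)\le\frac{(\mu(n)-\lambda)^2}{\lambda}\Bigr\}.
\end{equation}
The set contains $\hat k$. The rule is to go past the peak for as long as the speed lost per extra job is at most the square of the spare capacity, both measured relative to $\lambda$. For the curve $\mu(n)=1.25-n^2/150$ of \cite{GZ}, it gives $K^\circ=6,5,4$ at $\lambda=0.7,0.8,0.9$.

\begin{theorem}[Worst-case optimality]\label{thm:minimax}
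There is an absolute constant $C$ such that the following hold for every concave $\mu$ and every Poisson arrival rate $0<\lambda<\mu(\hat k)$.
\begin{enumerate}
\item[(a)] For every stable $K$ and every $G$ that is concave on $[0,\infty)$, the tuned shadow policy has
\[
\cost\le C\log(2+c_s^2)\,F(K).
\]
For arbitrary $G$ of finite variance, the bound holds with an additional factor $K+1/\delta$.
\item[(b)] If $c_s^2\ge1$ and $G=H^*$, every policy has $\cost\ge F(K^\circ)/C$.
\end{enumerate}
Consequently, for $c_s^2\ge1$, \eqref{eq:minimax} holds and $F(K^\circ)\le C\min_KF(K)$.
\end{theorem}

The last sentence follows because $H^*$ is concave and the static limit $K$ costs $F(K)$ under $H^*$. Equivalently, no concave distribution is more than $C\log(2+c_s^2)$ times as costly to control as the $H^*$ distribution with the same two moments.

\section{The Failure of Static Limits}\label{sec:static}

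One might expect the static limit $K$ to satisfy Theorem~\ref{thm:minimax}(a) too, since $F(K)$ was designed for it. This is false.

\begin{theorem}[Exponential separation]\label{thm:static}
Take the server \eqref{eq:example} with $\bar K=k$ and $\lambda=1$. For all sufficiently large $k$ the following hold.
\begin{enumerate}
\item[(a)] There is a concave $G$ with $s\le5^k$ such that, if $K=K^\circ$ or $K$ minimizes $F$, the static limit $K$ costs at least $e^{k/5}F(K)$. The tuned shadow policy at the same level costs at most $CkF(K)$.
\item[(b)] There is a concave $G$ of finite variance under which every static limit costs at least $e^{ck}$ times as much as the tuned shadow policy at level $K^\circ$.
\end{enumerate}
Each distribution is a mixture of two exponentials and an atom at zero, and depends on $k$.
\end{theorem}

The mechanism is as follows. Suppose that a small fraction of the slots hold very large jobs. At low occupancy the remaining capacity suffices for the ordinary jobs, but at an occupancy near $k$ it does not. A fluctuation that fills the server is exponentially rare. If the large jobs stay long enough, however, it eventually occurs. A static limit then replaces every departing job, so the server remains at its slow end and the buffer grows until a large job leaves.

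Under $H^*$ this cannot happen, because all positive sizes have one scale. Under the shadow policy, the law of the shadow occupancy does not respond to the backlog, so a long buffer cannot hold the server at its slow end.

\section{Concluding Remarks}\label{sec:conclusion}

For Poisson arrivals, concave rate curves and concave size distributions with $c_s^2\ge1$, the two-moment formula gives the worst-case optimal cost of a finite Sd-LPS server up to a factor $C\log(2+c_s^2)$. The level \eqref{eq:Kcirc} attains this bound when it is enforced by the shadow policy. When enforced as a static limit it can miss by an exponential factor.

The result has limitations. It is a worst-case statement, and a particular $G$ may admit a much cheaper policy. We have not optimized the constants, and those in the converse are large. We do not know whether the logarithm can be removed, or whether the factor $K+1/\delta$ is needed for arbitrary $G$. It would also be useful to obtain the same guarantee without samples from $G$, and for renewal arrivals.

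\appendix

\section{Analysis of the Shadow Policy}

We extend the stationary shadow server and its token streams to all real times. Every martingale below has finite variation and finitely many jumps on bounded intervals.

\subsection{Some auxiliary results}

\begin{lemma}\label{lem:max}
Let $M$ be a martingale with stationary increments and variance rate $\beta$. For $\kappa>0$,
\[
\E\sup_{t\ge0}\bigl(M(-t,0]-\kappa t\bigr)\le\frac{\beta}{2\kappa},\qquad
\E\sup_{t\ge0}\bigl(M(0,t]-\kappa t\bigr)\le\frac{32\beta}{\kappa}.
\]
In particular, for a backward martingale the first supremum has mean at most $32\beta/\kappa$.
\end{lemma}

\begin{proof}
Let $S(t)=\sup_{0\le u\le t}(M(u,t]-\kappa(t-u))$. A jump $\Delta M$ takes $S$ to $(S+\Delta M)^+$, so
\[
S(t)^2\le2\int_0^tS(u-)\,dM(u)-2\kappa\int_0^tS(u)\,du+\sum_{0<u\le t}\Delta M(u)^2 .
\]
Localizing and taking expectations gives $2\kappa\int_0^t\E S(u)\,du\le\beta t$. By stationarity, $\E S(t)$ increases to the mean of the first supremum. This proves the first bound.

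For the second, let $\theta=\kappa/8$ and
\[
\Psi(u)=\sup_{w\le u}\bigl(M(w,u]-\theta(u-w)\bigr)+\sup_{w\le u}\bigl(-M(w,u]-\theta(u-w)\bigr).
\]
This process is stationary, and $\E\Psi(0)\le\beta/\theta$ by the first bound. Suppose that $h=M(0,t]>\kappa t$. Every $u\in[h/(8\theta),h/(4\theta)]$ exceeds $t$ and satisfies
\[
4\theta u\le h=M(0,u]-M(t,u]\le\Psi(u)+2\theta u .
\]
Hence $h\le8\theta\int_0^\infty\one\{\Psi(u)\ge2\theta u\}\,du$. The right side does not depend on $t$, and its mean is $4\E\Psi(0)\le32\beta/\kappa$.
\end{proof}

\begin{lemma}\label{lem:buffer}
The shadow policy satisfies
\[
\cost\le x'+\E\sup_{t\ge0}\Bigl(B(-t,0]-\frac{\gamma t}2\Bigr)+\frac{2\lambda'p'}\gamma .
\]
\end{lemma}

\begin{proof}
We have $\E Z\le\E\Zs=x'$, so it remains to bound $Q$. Let $S(t)=\sup_{0\le u\le t}(B(u,t]-\gamma(t-u)/2)$. Its mean is at most the middle term. The process $S$ rises by $1$ at a discarded token, falls by $S\wedge1$ at a refill, and drains at rate $\gamma/2$ while positive. Let $O(t)$ be the amount drained by time $t$. It is at most the number of discarded tokens, so $\E O(t)\le\lambda'p't$.

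Define $V$ by $V(0)=0$ and $dV=dO-(V(t-)\wedge1)\,dP$. Then $S+V\ge0$, and $S+V-(B-P)$ is nondecreasing. By \eqref{eq:reflect}, $Q\le S+V$.

Between probes, $V^2$ grows at rate at most $\gamma V$. At a probe it falls by at least $2V-2(V\wedge1)$. Probes have intensity $\gamma$, so $\E V(t)^2\ge0$ and $V(t)\ge0$ give
\[
\gamma\,\E\int_0^tV\,du\le2\gamma\,\E\int_0^t(V\wedge1)\,du\le2\E O(t)\le2\lambda'p't.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:J}
If $G$ is concave on $[y_0,\infty)$, then $\int_{y_0}^\infty\bar G^2/g\le\E[((v-y_0)^+)^2]$.
\end{lemma}

\begin{proof}
For $y>y_0$ we can write $g(y)=\nu((y,\infty))$ for a measure $\nu$, and then $\bar G(y)=\int(z-y)^+\nu(dz)$. By the Cauchy--Schwarz inequality,
\[
\bar G(y)^2\le g(y)\int((z-y)^+)^2\,\nu(dz)=2g(y)\int_y^\infty\bar G(z)\,dz .
\]
Divide by $g(y)$ and integrate over $y>y_0$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:shadow}}

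\begin{proof}[Proof of Lemma~\ref{lem:two}]
\textbf{Step 1: Reversibility.} Jobs of size zero do not affect the occupancy, so we remove them by thinning. During a busy period, measure time by the service received by each job present. In this clock every job occupies an interval whose length is its size, and arrivals at level $n$ occur at rate $\alpha_n=\bar G'(0)\,n\lambda'_n/\mu(n)$. A busy period with starting points $0=t_1<\dots<t_m$ and sizes $v_1,\dots,v_m$ has probability element
\[
\Bigl(\prod_{i=2}^m\alpha_{\Zs(t_i-)}\Bigr)\exp\Bigl(-\int\alpha_{\Zs(t)}\,dt\Bigr)\,dt_2\cdots dt_m\prod_{i=1}^mG'(dv_i\mid v_i>0).
\]
Reflect the family of intervals. This preserves the sizes and Lebesgue measure on the positions modulo translation. It also preserves the time spent at each level and the number of upcrossings from each level, since upcrossings and downcrossings are equinumerous. So it preserves the law of the busy period.

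Real time is recovered by stretching the time at level $n$ by $n/\mu(n)$, which commutes with reflection. Idle periods are independent exponentials. Hence the stationary shadow server has the same law in reversed time, with departures becoming arrivals of the same sizes.

\textbf{Step 2: Weighted departures.} Let $g'$ be the density of the absolutely continuous part of $G'$. Since $J(G')<\infty$, we have $g'>0$ almost everywhere on $\{\bar G'>0\}$. Put $\tau=\bar G'/g'$, and set $\tau=0$ at $0$ and on a Lebesgue null set carrying the singular part of $G'$. Then
\[
\int\tau\,dG'=\int_0^\infty\bar G'(y)\,dy=1,\qquad\int\tau^2\,dG'=J(G').
\]
Let $\Theta(u,t]$ be the sum of $\tau(\text{size})$ over the departures in $(u,t]$ that take $\Zs$ from $K$ to $K-1$.

In reversed time these departures are arrivals at level $K-1$. They have intensity $\lambda'_{K-1}\one\{\Zs=K-1\}\,dt\,G'(dv)$ on $v>0$. Therefore
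\[
M^-=\Theta-\lambda'_{K-1}\int\one\{\Zs=K-1\}\,dt
\]
is a backward martingale, with variance rate $\lambda'_{K-1}\tilde\pi_{K-1}J(G')=\mu(K)p'J(G')$.

In forward time, use the filtration that records only when each shadow job arrives and departs. It reveals attained service, but not the size of an unfinished job or whether that job is a filler. A job with attained service $y$ has law $G'$ conditioned to exceed $y$. Its $\tau$-weighted completion intensity, per unit of service, is $\tau(y)g'(y)/\bar G'(y)=1$ for almost every $y$. At level $K$, service is delivered at total rate $\mu(K)$. Therefore
\[
M^+=\Theta-\mu(K)\int\one\{\Zs=K\}\,dt
\]
is a martingale. It has the same jumps as $M^-$, and hence the same variance rate. Subtracting the two displays proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Discarded tokens and refills each occur at stationary rate $(1-\omega)\lambda'p'$. Compensating them and using Lemma~\ref{lem:two}, we get
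\begin{equation}\label{eq:B}
B=\Xi+(1-\omega)a'\int f(\Zs)\,dt=\Xi+(1-\omega)a'(M^--M^+),
\end{equation}
where $\Xi$ is a martingale with variance rate at most $2\lambda'p'$. Apply Lemma~\ref{lem:max} with $\kappa=\gamma/6$ to each of the three terms, each in its own filtration. This gives
\[
\E\sup_{t\ge0}\Bigl(B(-t,0]-\frac{\gamma t}2\Bigr)\le\frac{6\lambda'p'+(3+192)\,a'^2\mu(K)p'J(G')}{\gamma}.
\]
Since $a'\mu(K)=\lambda'$, Lemma~\ref{lem:buffer} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
We first show that $J(G')\le Cs_*$, using Lemma~\ref{lem:J} in each row.
\begin{itemize}
\item In the first row, $J(G)\le2s$.
\item In the second, $g'\ge\omega/2$ on $[0,2]$, so $J(G')\le4/\omega+2s$.
\item In the third, $G_0$ is a mixture of uniform laws on intervals starting at $0$. So it is concave, and its second moment is $8s/3$. Also $\bar G\le2\bar G_0$. Thus $\bar G'\le2\bar G_0$ and $g'\ge\omega g_0$, whence $J(G')\le4J(G_0)/\omega\le32s/(3\omega)$.
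\end{itemize}

Next, $\varepsilon\le\delta/2$ gives $\delta/2\le1-a'\le\delta$. The density of $\tilde\pi$ with respect to the law of $N\wedge K$ is proportional to $(1+\varepsilon)^n$ for $n<K$, and to $(1+\varepsilon)^K\delta/(1-a')$ at $n=K$. By Jensen's inequality the normalizing constant is at least $(1+\varepsilon)^x$. The density is therefore at most $2(1+\varepsilon)^H\le2e$, and
\begin{equation}\label{eq:tilt}
x'\le2ex,\qquad p'\le2ep .
\end{equation}
In every row $\lambda'/\gamma\le3/\varepsilon$. Finally,
\[
\frac p\varepsilon=pH+\frac{2p}\delta\le pK+2(p+T)\le3x+2T,\qquad\frac{ap}\varepsilon=(\delta H+2)T .
\]
Substitute these bounds in Theorem~\ref{thm:bound}, and use $a'\le2a$ and $s_*\ge1/2$.
\end{proof}

\section{Proof of Worst-Case Optimality}

In this appendix $\mu$ is concave, and $b(\cdot)$ and $d(\cdot)$ are extended to real arguments by linear interpolation.

\subsection{The upper bound}

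\begin{lemma}\label{lem:log}
For every stable $K$, $\delta H\le2+6\log(1/p)$. If $\delta K\ge12$, then also $p\le C(x/K)^2$.
\end{lemma}

\begin{proof}
Flow balance gives $\E b(N\wedge K)=1$, so $d(x)\ge0$ by Jensen's inequality. By concavity, $d(n)\ge d/2\ge\delta/2$ on $[K-H/2,K]$. With $h=\lfloor H/2\rfloor$ it follows that $\pi_n\le(1+\delta/2)^{-h}\pi_{n-h}$ for all $n\ge K$. Summing over $n$ gives $p\le e^{-\delta h/3}$, which proves the first claim.

For the second we may assume $x<K/8$. Let $D=\max_{n\le K}d(n)$, so that $KD\ge12$. Since $\pi_{n+1}\ge\pi_n/(1+D)$, we have $\Pb(N\ge n)\ge(1+D)^{-n}$, and
\[
x\ge\sum_{n=1}^K(1+D)^{-n}\ge\frac1{2D}.
\]
Concavity, together with $d(x)\ge0$ and $d(K)>0$, gives $d(n)\ge0$ on $[x,K]$ and $d(n)\ge D/8$ on $[K/4,3K/4]$. So $\pi_n$ is nonincreasing from $\lfloor x\rfloor$ on, and $\pi_{\lfloor K/4\rfloor}\le8/K$. The interval $(K/4,3K/4]$ contains at least $K/3\ge4$ integers. Therefore
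\[
p=\frac{\pi_K}\delta\le\frac8{\delta K}\Bigl(1+\frac D8\Bigr)^{-K/3}\le\frac C{(KD)^2}\le C\frac{x^2}{K^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
By Corollary~\ref{cor:tuned} and $2\le1/\varepsilon\le K+2/\delta$, it suffices to show that
\[
s\,\delta H\,T\le C\log(2+c_s^2)F(K).
\]
This is immediate if $\delta H\le12+12\log(2s)$. Otherwise $\delta K\ge12$, and the first part of Lemma~\ref{lem:log} gives $p\le(2s)^{-2}$. Since $\delta T=ap$, the second part gives
\[
s\,\delta H\,T\le spK\le\sqrt p\,K\le Cx\le CF(K).\qedhere
\]
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
Let $K=K^\circ$. Put $\sigma_n=b(n-1)-b(n)$, with $\sigma_{\bar K+1}=\infty$. This sequence is nondecreasing. By \eqref{eq:Kcirc}, $\sigma_K\le d^2$, and if $K+1$ is a stable level then $\sigma_{K+1}>d(K+1)^2$.

\textbf{Step 1: Constraints on every policy.} Fix a policy of finite cost. Let $Y$ be the number of jobs of positive size in the system, and let $U=Y-Z$ be the number of these in the buffer. The policy is size-blind, so $\E U(t)=\E Q(t)/s$. The time-averaged laws of $(Y,Z)$ are tight. From now on let $(Y,Z)$ have the law of a limit point, and write $\nu_y=\Pb(Y=y)$ and $q=\E U$. By Fatou's lemma,
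\begin{equation}\label{eq:costlow}
\cost\ge\E Z+sq\ge\max(\E Y,\ sq).
\end{equation}
The process $Y$ rises at rate $\lambda/s$ and falls at rate $\mu(Z)/s$. Counting level crossings gives
\begin{equation}\label{eq:cross}
\nu_{y-1}=\E[b(Z);\,Y=y],\qquad y\ge1 .
\end{equation}
An arrival of positive size takes the state $Y=Z=\bar K$ into the set $\{Z=\bar K,\ U\ge1\}$. Without preemption, this set is left only by a departure. Hence
\begin{equation}\label{eq:nonpre}
\Pb(Y=Z=\bar K)\le b(\bar K)\,q .
\end{equation}
By \eqref{eq:costlow}, it suffices to prove that $T\le Cq$ and $x\le C\,\E Y$.

\textbf{Step 2: Levels up to $K$.} Let $\phi(0)=0$ and $\phi(y)=\Pb(N<y)/\pi_{y-1}$ for $1\le y\le K+1$. Then $\phi(y+1)=1+b(y)\phi(y)$ for $0\le y\le K$. On $\{Y=y\}$ with $1\le y\le K$, concavity gives $b(Z)\le b(y)+\sigma_y^+U$. Multiply \eqref{eq:cross} by $\phi(y)$ and sum over $1\le y\le K$ to get
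\[
\Pb(Y\le K)\le\phi(K+1)\nu_K+q\max_{1\le y\le K}\sigma_y^+\phi(y).
\]
If $\sigma_y>0$, then $b>1$ on $[y,K]$, so $\phi(y)\le\phi(K)\le1/\pi_{K-1}$. Also $\sigma_y\le d^2$ and $T=\pi_{K-1}/d^2$. Thus
\begin{equation}\label{eq:low}
\Pb(Y\le K)\le\frac{\nu_K}{\pi_K}+\frac qT .
\end{equation}

\textbf{Step 3: Levels above $K$.} We show that
\begin{equation}\label{eq:high}
\nu_K\le\frac{Cd^2}{1+d}\,q,\qquad\Pb(Y>K)\le Cdq .
\end{equation}
Since $T=\pi_K(1+d)/d^2\le1/d$, adding \eqref{eq:low} and the second bound then gives $1\le Cq/T$.

Suppose first that $d\le6$. If $\sigma_{K+1}<d/2$, then $d(K+1)>d/2$, and so $\sigma_{K+1}>d^2/4$. In either case $\sigma_{K+1}\ge d^2/12$. The number $\sigma=\max(\sigma_K,d^2/12)$ therefore lies in $[\sigma_K,\sigma_{K+1}]$, and is at most $d^2$. By concavity, $b(z)\le1+d+\sigma(K-z)$ for all $z$. So \eqref{eq:cross} gives
\[
\nu_{K+t-1}\le(1+d-\sigma t)\nu_{K+t}+\sigma\,\E[U;\,Y=K+t],\qquad t\ge1 .
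\]
Let $t_0=\lceil24/d\rceil$ and $\psi(t)=(1+2d)^{(t-1)\wedge t_0}$. Then $1\le\psi\le C$ and $\sigma t_0\ge2d$. Considering $t\le t_0$ and $t>t_0$ separately, we find that $\psi(t+1)-(1+d-\sigma t)\psi(t)\ge d$. Multiplying the last display by $\psi(t)$ and summing gives $\nu_K+d\,\Pb(Y>K)\le Cd^2q$, which implies \eqref{eq:high}.

Now suppose that $d>6$. If $\bar K=K$, then $\Pb(Y>K)\le q$, and $\nu_K\le q+(1+d)q$ by \eqref{eq:nonpre}. This gives \eqref{eq:high}.

If $\bar K>K$, then either $d(K+1)\le0$ or $d(K+1)^2<\sigma_{K+1}<d$. So $b_1:=b(K+1)\le1+\sqrt d$. Concavity would force $b(K+2)\le1+2\sqrt d-d<0$, and therefore $\bar K=K+1$. By \eqref{eq:nonpre}, $\Pb(Y>K)\le(1+b_1)q$. For $1\le u\le K+1$ we have $b(K+1-u)\le b_1+u\sigma_{K+1}\le(1+d)u$. So \eqref{eq:cross} and \eqref{eq:nonpre} give $\nu_K\le(b_1^2+1+d)q$. Again \eqref{eq:high} follows.

\textbf{Step 4: The term $x$.} Let $\hat N$ have the law $\hat\pi$ defined like $\pi$, but with the level $\hat k$. Since $b(z)\le b(y\wedge\hat k)$ for $z\le y$, \eqref{eq:cross} shows that $\nu_y/\hat\pi_y$ is nondecreasing. Hence $\E Y\ge\E\hat N$. It remains to prove that $\E N\le C\,\E\hat N$.

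Put $D=d(\hat k)$, $u=1+1/D$ and $w_t=\pi_{\hat k+t}/\pi_{\hat k}$. We claim that
\begin{equation}\label{eq:w}
\sum_{t\ge0}w_t\le Cu,\qquad\sum_{t\ge0}tw_t\le Cu^2 .
\end{equation}
Note that $(1+D/2)^{-t}\le e^{-t/(2u)}$. If $d\ge D/2$, then $w_t\le(1+D/2)^{-t}$ and the claim follows.

Otherwise let $R=K-\hat k$ and $h=\lfloor R/2\rfloor$. Then $D/2<D-d\le R\sigma_K\le Rd^2$, so $(1+1/d)^2\le C(h+1)u$. By concavity, $d(\hat k+t)\ge D/2$ for $0\le t\le h$. Thus $w_t\le e^{-t/(2u)}$ for $t\le h$, and $w_t\le e^{-h/(2u)}(1+d)^{h-t}$ for $t>h$. The terms with $t>h$ contribute at most
\[
e^{-h/(2u)}\Bigl(1+\frac1d\Bigr)\le Cu\qquad\text{and}\qquad
e^{-h/(2u)}\Bigl[h\Bigl(1+\frac1d\Bigr)+\Bigl(1+\frac1d\Bigr)^2\Bigr]\le Cu^2
\]
to the two sums. This proves \eqref{eq:w}.

For $\hat N$ the corresponding weights are $(1+D)^{-t}$, and
\[
\sum_{t\ge0}(\hat k+t)(1+D)^{-t}=\hat ku+u(u-1)\ge\tfrac12(\hat ku+u^2).
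\]
The unnormalized weights of $N$ and $\hat N$ agree up to $\hat k$, and those of $N$ have at least as large a sum. So \eqref{eq:w} gives $x\le\E N\le C\,\E\hat N$.
\end{proof}

\section{Analysis of Static Limits}

Throughout, the server is \eqref{eq:example} and $\lambda=1$. Let $I(y)=\int_0^y\log(2-z)\,dz$. This function is strictly increasing on $[0,1]$, and $0.386<I(0.99)<I(1)<0.387$. We have $\prod_{n\le K}\mu(n)=e^{kI(K/k)+O(1)}$ and $\delta\ge1/(2k)$ for $K<k$. Since $\mu(n)\ge3/2$ for $1\le n\le k/2$, it follows that uniformly in $1\le K<k$,
\begin{equation}\label{eq:ex}
x=O(1),\qquad p=e^{-kI(K/k)+O(\log k)},\qquad T=e^{-kI(K/k)+O(\log k)}.
\end{equation}
Also $K^\circ=k-\lceil\sqrt k\,\rceil$ for large $k$, so $kI(K^\circ/k)=kI(1)+O(1)$.

For $1\le\ell\le L$ and $0<\eta\le0.01$, define $G_{\ell,L,\eta}$ as follows. With probability $(1-\eta)/\ell$ a job is \emph{ordinary}, and exponential with mean $\ell$. With probability $\eta/L$ it is \emph{large}, and exponential with mean $L$. Otherwise it has size zero. This distribution is concave, with mean $1$ and $s=(1-\eta)\ell+\eta L$. Put $j=\lceil0.03k\rceil$.

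\begin{lemma}\label{lem:collapse}
If $0.99k\le K\le k$ and $L/\ell\ge40000\cdot4^k$, then under $G_{\ell,L,\eta}$ the static limit $K$ has
\[
\cost\ge\frac L{800\,\ell}\Bigl(\frac\eta2\Bigr)^j .
\]
\end{lemma}

\begin{proof}
The types of the jobs in service and in the buffer form an irreducible Markov chain with bounded rates. We may assume that the cost is finite. The chain is then positive recurrent, and we take it stationary. Let $Y$ be the number of jobs of positive size, and let $A$ be the event that at least $j$ large jobs are in service.

Large jobs arrive at rate $\eta/L$ and leave at total rate at most $2/L$. By level crossing, at least $j$ of them are in the system with probability at least $(\eta/2)^j$. The mean number of them in the buffer is $(\eta/L)\E Q$. Hence
\begin{equation}\label{eq:A}
\Pb(A)\ge(\eta/2)^j-(\eta/L)\cost .
\end{equation}

Ordinary jobs arrive at rate at least $0.99/\ell$ and leave at rate at most $2/\ell$. On $A\cap\{Y\ge K\}$ they leave at rate at most $\mu(K)(1-j/K)/\ell\le0.98/\ell$. Define $V(y)=\sum_{0\le i<y}\phi(i)$, where
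\[
\phi(i)=4^i\quad(i\le K-1),\qquad\phi(i)=1+(4^{K-1}-1)(98/99)^{i-K+1}\quad(i\ge K).
\]
Then $V(y)\le y+100\cdot4^k$. Moreover $0.99\phi(y)-0.98\phi(y-1)=0.01$ for $y\ge K$, and $0.99\phi(y)-2\phi(y-1)\ge0.01$ for $1\le y<K$.

Consider the integrable function $V(Y)\one_A$. Off $A$ it cannot decrease. On $A$, ordinary arrivals and departures keep the state in $A$ and contribute a drift of at least $0.01/\ell$. Other arrivals do not decrease the function, and a large departure decreases it by at most $V(Y)$. Its stationary mean drift is zero, so
\[
\frac{0.01}\ell\,\Pb(A)\le\frac2L\,\E[V(Y);A].
\]
Therefore
\[
\cost\ge\E Y\ge\Bigl(\frac L{200\ell}-100\cdot4^k\Bigr)\Pb(A)\ge\frac L{400\ell}\,\Pb(A).
\]
Combining this with \eqref{eq:A} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}(a)]
Take $\ell=1$, $L=5^k$ and $\eta=0.01$, so that $L/100\le s\le L$. By \eqref{eq:ex}, $F(K)=s\,e^{-kI(K/k)+O(\log k)}$. For large $k$, both $K^\circ$ and every minimizer of $F$ are therefore at least $0.99k$, and they satisfy $F(K)\le se^{-0.38k}$. Since $0.03\log200<0.16$, Lemma~\ref{lem:collapse} shows that the static limit costs at least $c\,se^{-0.16k}$. The ratio exceeds $e^{k/5}$ for large $k$. The bound for the shadow policy is Theorem~\ref{thm:minimax}(a).
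\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}(b)]
Take $\ell=e^k$ and $L=\ell\eta^{-j-1}$. We fix a large $k$ and let $\eta\downarrow0$.

\textbf{Step 1: Static limits.} For $K\ge0.99k$, the cost tends to infinity by Lemma~\ref{lem:collapse}. For $K<0.99k$, we may assume that the cost is finite. The process $Y$ rises at rate at least $(1-\eta)/\ell$ and falls at rate at most $\mu(Y\wedge K)/\ell$. By level crossing, its stationary law dominates $\pi$ computed at arrival rate $1-\eta$. A buffered job has positive size with probability at most $1/\ell$, so $\E Q\ge\ell\,\E(Y-K)^+$. By \eqref{eq:ex},
\begin{equation}\label{eq:staticlow}
\liminf_{\eta\downarrow0}\ \min_K\cost(\text{static limit }K)\ge\ell\,e^{-kI(0.99)-O(\log k)} .
\end{equation}

\textbf{Step 2: A finer decomposition for the shadow policy.} Let $K=K^\circ$. The tuning \eqref{eq:tuning} does not depend on $\eta$, and $\gamma=\varepsilon$ has order $1/k$. Describe the shadow server by its occupancy $n$ and its number $i$ of large jobs. This chain satisfies detailed balance with respect to
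\[
\varpi(n,i)=\tilde\pi_n\binom ni\eta^i(1-\eta)^{n-i}.
\]
Define the functions
\begin{align*}
e_{n,i}&=\mu(n)\frac{n-i}{n}\,\one_{(n,i)}-(1-\eta)\lambda'_{n-1}\one_{(n-1,i)},&&0\le i<n\le K,\\
\bar e_i&=\mu(K)\frac iK\,\one_{(K,i)}-\eta\lambda'_{K-1}\one_{(K-1,i-1)},&&1\le i\le K .
\end{align*}
Then $f=\sum_ie_{K,i}+\sum_i\bar e_i$.

Count the ordinary departures from $(n,i)$ with weight $\ell$, and compensate in both directions of time as in Lemma~\ref{lem:two}. This writes the time integral of $e_{n,i}$ as a backward martingale minus a martingale, with variance rates at most $2\ell\varpi(n,i)$. Different $i$ have disjoint jumps, so the rates for $\sum_ie_{K,i}$ are at most $2\ell p'$.

Counting large departures with weight $L$ does the same for $\bar e_i$, with rates at most $2L\varpi(K,i)$. For $i\ge j+2$ these tend to zero with $\eta$.

\textbf{Step 3: The terms with $1\le i\le j+1$.} Let $E_i=\{(n,i):i\le n\le K\}$ and $r_i=\varpi(K,i)/\varpi(E_i)$. Then
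\[
\bar e_i\le2\bigl(\one_{(K,i)}-r_i\one_{E_i}\bigr)+2r_i\one_{E_i}.
\]
The functions $e_{n,i}$, $i<n\le K$, are a basis for the functions supported on $E_i$ with $\varpi$-mean zero. They remain linearly independent at $\eta=0$. The function in parentheses is thus a combination of them, with coefficients that stay bounded as $\eta\downarrow0$. Since $\varpi(E_i)\to0$, the variance rates of its two martingales tend to zero.

To bound $r_i$, note that $\tilde\pi_i\ge2^{-i}\tilde\pi_0$. Also $\tilde\pi_K/\tilde\pi_0=e^{-kI(1)+O(\log k)}$, because $\varepsilon K=O(1)$ and $1-a'\ge\delta/2$. Hence
\[
r_i\le\frac{\varpi(K,i)}{\varpi(i,i)}\le\Bigl(\frac{2ek}i\Bigr)^ie^{-kI(1)+O(\log k)}\le e^{(0.16-0.386)k+O(\log k)} .
\]
So $2\max_{1\le i\le j+1}r_i\le\gamma/8$ for large $k$, uniformly in $\eta$.

\textbf{Step 4: Conclusion.} The sets $E_i$ are disjoint. By the first equality in \eqref{eq:B}, $B(-t,0]$ is therefore at most $\gamma t/8$ plus the increments of $\Xi$, of a martingale, and of a backward martingale. The last two have variance rates at most $2\ell p'+o(1)$ as $\eta\downarrow0$. Apply Lemma~\ref{lem:max} with $\kappa=\gamma/8$ to each of the three, and then Lemma~\ref{lem:buffer}. Using \eqref{eq:tilt} and \eqref{eq:ex}, we obtain
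\[
\limsup_{\eta\downarrow0}\cost(\text{shadow policy})\le x'+\frac{C\ell p'}\gamma\le\ell\,e^{-kI(1)+O(\log k)} .
\]
Compare this with \eqref{eq:staticlow} and choose $\eta$ small enough. Since $I(1)>I(0.99)$, the ratio of the two costs is at least $e^{ck}$ for large $k$.
\end{proof}

\end{document}
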